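# The Limits of Accelerating Hamiltonian Monte Carlo via Time-Varying Integration Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed of ideal Hamiltonian Monte Carlo (HMC) depends on its schedule of integration times. For Gaussian targets with condition number $\kappa$, a constant schedule needs on the order of $\kappa\log\frac1\epsilon$ iterations to shrink the Wasserstein-2 distance by a factor $\epsilon$. The Chebyshev schedule of Wang and Wibisono lowers this to $O(\sqrt\kappa\log\frac1\epsilon)$. We determine how much further a deterministic schedule can go.

The best worst-case contraction in $K$ iterations is $\exp(-\Theta(K\kappa^{-1/K}))$, uniformly in $K$ and $\kappa$. For large $\kappa$ and $\exp(-\kappa^{0.49})\le\epsilon\le\frac12$, the optimal number of iterations is
$$\log_2\frac1\epsilon+\Theta\left(\frac{\log\kappa}{\log\big(2+\log\kappa/\log\frac1\epsilon\big)}\right).$$
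This count is attainable, up to a constant, together with the optimal total integration time, which the Chebyshev schedule misses by a factor $\log\kappa$. For very long schedules, the optimal contraction per iteration is $\frac12-\Theta(\kappa^{-1/2})$. For fixed $K$, we identify the exact constant in the rate with a lattice packing constant in dimension $K$.

## 1 Introduction

HMC samples from $\nu\propto e^{-f}$ by repeatedly drawing a Gaussian velocity and following the Hamiltonian flow for a prescribed time. Suppose that $f$ is $L$-smooth and $m$-strongly convex, and let $\kappa=L/m$. Chen and Vempala (2019) proved that a constant integration time of order $1/\sqrt L$ gives a relaxation time of order $\kappa$, and that this is tight on Gaussians. Wang and Wibisono (2023) tied the integration times to the roots of a Chebyshev polynomial. On Gaussian targets, $K$ iterations of their method contract the Wasserstein-2 distance by $2(1-\frac{2}{\sqrt\kappa+1})^K$. Chebyshev step sizes are minimax optimal for gradient descent on quadratics. Are Chebyshev integration times optimal for HMC, and if not, what is?

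Other routes to acceleration change the algorithm. Random integration times were analyzed for Gaussians by Jiang (2023) and Apers et al. (2024), and for log-concave targets by Lu and Wang (2022) and Mitra et al. (2026). The last of these needs only $O(\log\frac1\epsilon)$ iterations, for the law averaged over the random times. In optimization, X. Wang et al. (2026) obtain deterministic acceleration by averaging along trajectories. The lower bounds of Lee et al. (2021) and Bou-Rabee (2026) concern discretized samplers with fixed parameters. We know of no earlier lower bound for arbitrary time-varying schedules of ideal HMC.

We prove matching upper and lower bounds in the setting of Wang and Wibisono. The rate per iteration is $\kappa^{-1}$ for a constant schedule and $\kappa^{-1/2}$ for the Chebyshev schedule. For the best schedule of length $K$ it is $\kappa^{-1/K}$. Two alternating times already improve on the Chebyshev guarantee. Constant accuracy takes $(1+o(1))\log\kappa/\log\log\kappa$ iterations, so no deterministic schedule matches the $\kappa$-free iteration count of randomized HMC. At high accuracy, each further bit costs one iteration to leading order.

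An upper bound of $O(\log\frac\kappa\epsilon)$ alone is not difficult. It follows from Viète's product, or from a union bound applied to random times like those of Apers et al. Our contribution is the sharp answer. The main lower bound uses an idea from the resonance method of analytic number theory (Soundararajan, 2008): we tilt a random frequency toward values at which many factors of a product are large. The underlying extremal problem is a relative of the product problem of Erdős and Szekeres (1959).

Longer iterations cost more to simulate, so we also determine the optimal total integration time. It is $\Theta(m^{-1/2}\log\frac1\epsilon)$, and here the gain over the Chebyshev schedule is a factor $\log\kappa$.

## 2 Preliminaries

Logarithms are natural unless marked otherwise. The letters $c,C$ denote positive constants, which are universal unless stated otherwise.

### 2.1 Ideal HMC

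A *schedule* is a vector $\eta\in[0,\infty)^K$, chosen with knowledge of $m$ and $L$. In iteration $k$, ideal HMC draws a velocity $v_k\sim\mathcal N(0,I_d)$ and solves $\ddot x=-\nabla f(x)$ from $(x_{k-1},v_k)$ for time $\eta_k$. The final position is $x_k$, and its law is $\rho_k$.

### 2.2 The quadratic case

Let $f(x)=\frac12\sum_j\omega_j^2x[j]^2$ with $m\le\omega_j^2\le L$. Wang and Wibisono omit the factor $\frac12$, which only rescales time by $\sqrt2$.

We measure time in units of $1/\sqrt m$. Thus $m=1$, and the frequencies $\omega_j$ lie in $[1,\Omega]$, where $\Omega:=\sqrt\kappa$. We assume $\kappa\ge4$ throughout. Define
$$P_\eta(\omega):=\prod_{k=1}^K|\cos(\omega\eta_k)|,\qquad \mathcal E(\eta):=\max_{\omega\in[1,\Omega]}P_\eta(\omega),\qquad T(\eta):=\sum_{k=1}^K\eta_k .$$

**Lemma 1.** *The number $\mathcal E(\eta)$ is the smallest constant for which $W_2(\rho_K,\nu)\le\mathcal E(\eta)\,W_2(\rho_0,\nu)$ holds for all such Gaussian targets and all $\rho_0$.*

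The inequality is from Vishnoi (2021). In view of Lemma 1, the quantities to determine are
$$E_K:=\inf_{\eta\in[0,\infty)^K}\mathcal E(\eta),\qquad E_{K,T}:=\inf_{\eta\in[0,\infty)^K,\ T(\eta)\le T}\mathcal E(\eta),$$
and the least length $K^*(\kappa,\epsilon)$ of a schedule with $\mathcal E(\eta)\le\epsilon$.

### 2.3 Cosine products

Write $\langle x\rangle$ for the distance from $x$ to $\pi\mathbb Z$. We have
$$-\log|\cos x|\ge\tfrac12\langle x\rangle^2\ \text{ for all }x,\qquad -\log|\cos x|\le\langle x\rangle^2\ \text{ if }\langle x\rangle\le1. \tag{1}$$
Hence a schedule contracts well if a certain segment stays away from a lattice:
$$\mathcal E(\eta)\le e^{-r(\eta)^2/2},\qquad r(\eta):=\min_{\omega\in[1,\Omega]}\operatorname{dist}(\omega\eta,\pi\mathbb Z^K). \tag{2}$$

We also use the following Fourier series, valid in $L^2(\mathbb R/\pi\mathbb Z)$, and Viète's identity:
$$g(x):=\log|2\cos x|=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}\cos(2jx), \tag{3}$$
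$$\prod_{k=0}^{K-1}\cos(2^kx)=\frac{\sin(2^Kx)}{2^K\sin x}. \tag{4}$$

The next lemma turns a random frequency into a lower bound. The one after it turns a random time into a fixed schedule.

**Lemma 2.** *Let $\xi$ be a real random variable with $\Pr(|\xi|\notin[1,\Omega])\le\beta<1$. Then*
$$\log\mathcal E(\eta)\ge\frac{1}{1-\beta}\Big(\sum_{k=1}^K\mathbb E\,g(\xi\eta_k)-K\log2\Big).$$

**Lemma 3.** *Let $t\ge0$ be a random variable with finite mean, such that $\mathbb E\,g(\omega t)<\alpha$ for every $\omega\in[1,\Omega]$. For almost every sequence of independent copies of $t$, we have $\mathcal E(t_1,\dots,t_K)\le(e^\alpha/2)^K$ for all large $K$.*

Appendix A proves these three lemmas.

## 3 Optimal integration time

### 3.1 The optimal rate

Our first theorem covers every budget of iterations and of integration time.

**Theorem 1.** *For all $\kappa\ge4$, $K\ge1$ and $T>0$, with universal implied constants,*
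$$\log\frac1{E_{K,T}}=\Theta\Big(\min\big\{K\kappa^{-1/K},\ T,\ T^2\big\}\Big).$$
*In particular, $E_K=\exp(-\Theta(K\kappa^{-1/K}))$.*

Multiplying $K$ by an integer $M$ multiplies $K\kappa^{-1/K}$ by at least $M$. So for $\epsilon\le\frac12$, a single schedule reaches accuracy $\epsilon$ with $O(K^*(\kappa,\epsilon))$ iterations and total time $O(\log\frac1\epsilon)$. Both are optimal up to constants.

The schedules come from the following lemma, proved in Appendix B.

**Lemma 4.** *If $0<r\le10^{-4}\sqrt K\,\Omega^{-1/K}$, there is a schedule of length $K$ with $r(\eta)\ge r$ and $T(\eta)\le C(r+r^2)$.*

*Proof (of Theorem 1).* Apply Lemma 4 with $r=c\min\{\sqrt K\,\Omega^{-1/K},\sqrt T,T\}$. For small $c$ the total time is at most $T$, and (2) gives the claimed contraction.

For the converse, we first show that
$$\int_1^2-\log|\cos(\omega t)|\,d\omega\le C\min\{1,t^2\}.$$
For $t\le\frac12$ this follows from (1). For $t>\frac12$, the integral is at most $t^{-1}(t/\pi+1)\pi\log2$, because $-\log|\cos|$ integrates to $\pi\log2$ over a period. Averaging over $\omega\in[1,2]$ now yields
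$$\log\frac1{\mathcal E(\eta)}\le C\sum_k\min\{1,\eta_k^2\}\le C\min\{K,\,T(\eta),\,T(\eta)^2\}. \tag{5}$$

Let $D=\lfloor\Omega^{1/K}\rfloor$. If $D\le3$, then $\kappa^{-1/K}\ge\frac1{16}$ and (5) suffices. Otherwise we use Dirichlet's pigeonhole argument. Divide $(\mathbb R/\pi\mathbb Z)^K$ into $D^K$ equal cubes. Two of the points $0,\eta,\dots,D^K\eta$ share a cube, so some integer $\omega\in[1,\Omega]$ satisfies
$$\langle\omega\eta_k\rangle\le\pi/D\quad\text{for all }k. \tag{6}$$
By (1), $\log(1/\mathcal E(\eta))\le K\pi^2/D^2\le4\pi^2K\kappa^{-1/K}$. ∎

### 3.2 The optimal number of iterations

Theorem 1 determines $K^*$ up to a constant factor. We now find the exact coefficient of $\log\frac1\epsilon$, and the order of the additional cost of ill-conditioning.

**Theorem 2.** *Fix $\delta\in(0,\frac12)$. For all sufficiently large $\kappa$ and all $\epsilon\in[\exp(-\kappa^{1/2-\delta}),\frac12]$,*
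$$K^*(\kappa,\epsilon)=\log_2\frac1\epsilon+\Theta\left(\frac{\log\kappa}{\log\big(2+\log\kappa/\log\frac1\epsilon\big)}\right),$$
*where the implied constants are positive and depend only on $\delta$. For fixed $\epsilon$, we have $K^*=(1+o(1))\log\kappa/\log\log\kappa$ as $\kappa\to\infty$.*

The key step shows that the error must exceed $2^{-K}$ by a power of $\kappa$, even when $K$ is far larger than $\log\kappa$.

**Lemma 5.** *For each $\delta\in(0,1)$ there is $c_\delta>0$ such that the following holds for all sufficiently large $\Omega$. Every schedule of length $K\le\Omega^{1-\delta}$ satisfies*
$$\mathcal E(\eta)\ge2^{-K}\exp\big(c_\delta\min\{K,\log\Omega\}\big).$$

The pigeonhole argument can align only about $\log\Omega$ of the cosines, and it says nothing about the others, which might vanish at the chosen frequency. In Appendix C we construct a random frequency that gains a constant factor on each of the shortest $c\log\Omega$ times. It does so while keeping the geometric mean of every other factor $|\cos(\omega\eta_k)|$ at least $\frac12$.

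*Proof (of Theorem 2).* Put $R=\log\frac1\epsilon$ and $x=(\log\kappa)/R$. For $K=(1+s)\log\kappa/\log x$ we have
$$\frac{K\kappa^{-1/K}}{R}=(1+s)\frac{x^{s/(1+s)}}{\log x}.$$
As $x\to\infty$, this tends to $\infty$ if $s>0$, and to $0$ if $-1<s<0$. The function $K\kappa^{-1/K}$ is increasing in $K$. Rounding $K$ is harmless, since $\log\kappa/\log x=Rx/\log x\to\infty$. Theorem 1 therefore gives
$$K^*=(1+o(1))\frac{\log\kappa}{\log x}\qquad(x\to\infty).$$
In this limit $R=o(\log\kappa/\log x)$. This proves the claim for fixed $\epsilon$. It also proves the displayed formula whenever $x$ exceeds a universal constant $x_0$.

Now suppose $x\le x_0$. We must show that $K^*=\log_2\frac1\epsilon+\Theta(\log\kappa)$. Consider the schedule
$$\textbf{(Doubling integration time)}\qquad \eta_k=2^{k-1}h,\qquad h=\frac{\pi}{1+\Omega}.$$
For $\omega\in[1,\Omega]$ we have $\omega h\in[h,\pi-h]$, so $\sin(\omega h)\ge1/\Omega$. By (4), $\mathcal E(\eta)\le2^{-K}\Omega$. Hence
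$$K^*\le\log_2\tfrac1\epsilon+\tfrac12\log_2\kappa+1 .$$
In particular $K^*\le\Omega^{1-\delta}$ for large $\kappa$. Also, (5) gives $K^*\ge cR\ge(c/x_0)\log\kappa$. Lemma 5 then shows that $\epsilon\ge2^{-K^*}\kappa^{c'}$ for some $c'>0$ depending only on $\delta$. This is the required lower bound. ∎

### 3.3 Very long and very short schedules

Concatenating schedules gives $E_{K+K'}\le E_KE_{K'}$, so $E_K^{1/K}$ converges to its infimum.

**Theorem 3.** *For all sufficiently large $\kappa$,*
$$\lim_{K\to\infty}E_K^{1/K}=\frac12-\Theta\Big(\frac1{\sqrt\kappa}\Big).$$
*A rate of this form is attained by schedules whose average integration time is $O(1)$.*

So the Chebyshev factor $1-\Theta(\kappa^{-1/2})$ per iteration can be halved, and essentially no more. Theorem 3 also shows that Theorem 2 needs some lower limit on $\epsilon$. Its proof is in Appendix D.

At the other extreme, fix $K$, as when a short schedule is repeated cyclically. Let $\Delta_K$ be the *critical determinant* of the cylinder
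$$\mathcal C_K:=\{x\in\mathbb R^K:\ |x_1|<1,\ x_2^2+\dots+x_K^2<1\}.$$
This is the infimum of the covolumes of lattices that have no nonzero point in $\mathcal C_K$.

**Theorem 4.** *For every fixed $K\ge1$,*
$$\lim_{\kappa\to\infty}\kappa^{1/K}\log\frac1{E_K}=\frac{\pi^2}{2}\,\Delta_K^{-2/K}.$$

The proof is in Appendix E. We have $\Delta_1=\Delta_2=1$ by Minkowski's theorem, and $\Delta_3=\sqrt3/2$ (Mahler, 1946). The best cycles of one, two and three times thus have asymptotic exponents
$$\frac{\pi^2}{2\kappa},\qquad\frac{\pi^2}{2\sqrt\kappa},\qquad\frac{\pi^2}{2}\Big(\frac{4}{3\kappa}\Big)^{1/3}.$$

For $K\ge2$, the cylinder contains the open unit ball. It also contains no nonzero point of $\mathbb Z\times\Gamma$ when the lattice $\Gamma\subset\mathbb R^{K-1}$ has minimum distance $1$. Hence
$$\gamma_{K-1}^{1-1/K}\le\Delta_K^{-2/K}\le\gamma_K,$$
where $\gamma_K$ is Hermite's constant. Finding the sharp constants in Theorem 1 is therefore tied to the lattice sphere packing problem.

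For $K=2$, an asymptotically optimal schedule is explicit. Take $N=\lceil\sqrt{\Omega+1}\,\rceil$ and $\eta=\pi(N^{-1},N^{-2})$. Integer points off the line $\mathbb R\eta$ are at distance at least $(N^2+1)^{-1/2}$ from it. Integer points on the line are multiples of $(N,1)$, and they are at distance at least $1/N$ from $\omega\eta/\pi$ when $1\le\omega\le N^2-1$. By (2), alternating these two times gives the rate $(\frac{\pi^2}4-o(1))/\sqrt\kappa$ per iteration. The Chebyshev guarantee is $(2+o(1))/\sqrt\kappa$.

## 4 Total integration time

In our units, the Chebyshev schedule is
$$\eta_k=\frac\pi2\Big(1+(\kappa-1)\sin^2\frac{(2k-1)\pi}{4K}\Big)^{-1/2}.$$
Appendix D of Wang and Wibisono (2023) estimates its total time as $\Theta(\log\frac1\epsilon)$. The function $H(k)$ used there is decreasing rather than increasing, and the estimate misses a logarithm.

**Proposition 1.** *Let $\epsilon\le\frac12$.*

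*(a) If the Chebyshev schedule has $\mathcal E(\eta)\le\epsilon$, then $K\ge c\sqrt\kappa\log\frac1\epsilon$ and $T(\eta)\ge c\log\kappa\,\log\frac1\epsilon$.*

*(b) Let $J=\lceil\log_2\Omega\rceil+1$. For $j=1,\dots,J$, use the time $\pi2^{-j}$ exactly $n_j=\lceil\frac4{3j}\log_2\frac1\epsilon\rceil$ times. Then $\mathcal E(\eta)\le\epsilon$, and*
$$K\le J+\tfrac43(1+\log J)\log_2\tfrac1\epsilon,\qquad T(\eta)\le\pi\big(1+\tfrac43\log\tfrac1\epsilon\big).$$

*Proof.* (a) With $u=K/\Omega$, we have $\eta_k=\Theta(u/(u+k))$. Hence $\sum_k\eta_k^2\le Cu$, and (5) gives $u\ge c\log\frac1\epsilon$. In particular $u$ is bounded below, so
$$T(\eta)\ge cu\log\Big(1+\frac{\Omega u}{u+1}\Big)\ge c'u\log\kappa.$$

(b) Given $\omega\in[1,\Omega]$, choose $2\le i\le J$ with $2^{i-2}\le\omega\le2^{i-1}$. By (4),
$$\prod_{j=1}^i|\cos(\pi2^{-j}\omega)|\le\sqrt2\cdot2^{-i}\le2^{-3i/4}.$$
Each of these factors occurs at least $n_i$ times, so $P_\eta(\omega)\le\epsilon$. The bounds on $K$ and $T$ follow from $\sum_{j\le J}1/j\le1+\log J$ and $\sum_j2^{-j}/j=\log2$. ∎

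The explicit schedule in (b) has total time of optimal order. For $\kappa=10^6$ and $\epsilon=10^{-3}$ it uses 46 iterations, whereas the Chebyshev guarantee asks for about 3800.

We can also bound the best rate per unit time. A natural benchmark is underdamped Langevin dynamics with friction $2$. Its modes have eigenvalues $-1\pm i\sqrt{\omega^2-1}$, so its asymptotic rate is $1$. Ideal HMC gets within 30 percent of this rate, but for large $\kappa$ it cannot reach it.

**Theorem 5.** *There are universal constants $\gamma<1$ and $C$ such that $\mathcal E(\eta)\ge e^{-\gamma T(\eta)}$ whenever $\kappa\ge C$ and $T(\eta)\ge C$. For every $\kappa$, there are schedules of arbitrarily large total time with $\mathcal E(\eta)\le e^{-0.7\,T(\eta)}$.*

The proof is in Appendix F.

## 5 Discussion and outlook

These results determine the Gaussian complexity of deterministic schedules, in iterations and in integration time. The lower bounds are witnessed by one-dimensional Gaussians, so they also hold for the class of all smooth strongly log-concave targets. The upper bounds are proved only for Gaussians and for the exact flow. A leapfrog implementation with step size of order $1/\sqrt L$ would still use on the order of $\sqrt\kappa\log\frac1\epsilon$ gradients.

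We leave three questions open. The first is the leading constant of the second term in Theorem 2 when $\epsilon$ is polynomially small in $\kappa$. The second is the best constant $\gamma$ in Theorem 5. The third is whether a closed-form schedule can match Lemma 4, whose proof is probabilistic.

## References

S. Apers, S. Gribling, and D. Szilágyi. Hamiltonian Monte Carlo for efficient Gaussian sampling: long and random steps. *JMLR*, 2024. arXiv:2209.12771.

N. Bou-Rabee. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279, 2026.

Z. Chen and S. Vempala. Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. *RANDOM*, 2019.

P. Erdős and G. Szekeres. On the product $\prod_{k=1}^n(1-z^{a_k})$. *Acad. Serbe Sci. Publ. Inst. Math.*, 13, 1959.

A. Eskin and C. McMullen. Mixing, counting, and equidistribution in Lie groups. *Duke Math. J.*, 71, 1993.

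L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

Q. Jiang. On the dissipation of ideal Hamiltonian Monte Carlo sampler. *Stat*, 2023.

Y. T. Lee, R. Shen, and K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. *NeurIPS*, 2021.

J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Ann. Appl. Probab.*, 32, 2022.

K. Mahler. On lattice points in a cylinder. *Quart. J. Math.*, 17, 1946.

J. Marklof and A. Strömbergsson. The periodic Lorentz gas in the Boltzmann–Grad limit: asymptotic estimates. *Geom. Funct. Anal.*, 21, 2011.

S. Mitra, V. Srinivasan, X. Wang, and A. Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902, 2026.

K. Soundararajan. Extreme values of zeta and $L$-functions. *Math. Ann.*, 342, 2008.

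N. Vishnoi. An introduction to Hamiltonian Monte Carlo method for sampling. arXiv:2108.12107, 2021.

J.-K. Wang and A. Wibisono. Accelerating Hamiltonian Monte Carlo via Chebyshev integration time. *ICLR*, 2023. arXiv:2207.02189.

X. Wang, V. Srinivasan, Q. Fu, S. Mitra, A. Wilson, and A. Wibisono. Accelerated convex optimization via Hamiltonian dynamics with deterministic integration time. arXiv:2606.17260, 2026.

## A Proofs of the lemmas in Section 2

*Proof (of Lemma 1).* A coordinate of frequency $\omega$ evolves by
$$x_k=\cos(\omega\eta_k)x_{k-1}+\omega^{-1}\sin(\omega\eta_k)v_k.$$
Start two chains from an optimal coupling of $\rho_0$ and $\nu$, and give them the same velocities. Their difference in this coordinate is multiplied by $\pm P_\eta(\omega)$, which proves the inequality.

For equality, take $d=1$, a maximizing $\omega$, and $\rho_0=\mathcal N(1,\omega^{-2})$. Then $\rho_K=\mathcal N(\pm\mathcal E(\eta),\omega^{-2})$. ∎

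*Proof (of Lemma 2).* The function $\log P_\eta$ is even and nonpositive. Hence $\mathbb E\log P_\eta(\xi)\le(1-\beta)\log\mathcal E(\eta)$. Now substitute $\log|\cos|=g-\log2$. ∎

*Proof (of Lemma 3).* The truncation $g_M=\max\{g,-M\}$ is bounded and Lipschitz. The open sets $\{\omega:\mathbb E\,g_M(\omega t)<\alpha\}$ increase with $M$ and cover $[1,\Omega]$. By compactness, some $M$ has $\max_{\omega\in[1,\Omega]}\mathbb E\,g_M(\omega t)<\alpha$.

Almost surely, the functions $\omega\mapsto\frac1K\sum_{k\le K}g_M(\omega t_k)$ have a common Lipschitz constant and converge at every rational point. They therefore converge uniformly on $[1,\Omega]$ to $\mathbb E\,g_M(\omega t)$. Since $g\le g_M$, the claim follows. ∎

## B Proof of Lemma 4

For $K=1$, take $\eta_1=r$. For $K\ge2$ we use a volume argument of Minkowski–Hlawka type, with decaying scales to limit the total time. Set
$$n=\max\{2,\lceil10^8r^2\rceil\}\le K,\qquad a=\frac r{\sqrt n}\le10^{-4},\qquad a_k=a\min\{1,(n/k)^2\}.$$
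Draw $\eta_k$ independently and uniformly from $[a_k,2a_k]$. We have $\sum_ka_k\le2na$ and $\sum_ka_k^2\le\frac43na^2$. So every outcome satisfies
$$T(\eta)\le4r\sqrt n\le C(r+r^2),\qquad\|\eta\|_2\le3r.$$

**Low frequencies.** Let $1\le\omega\le1/a$. For $k\le n$ we have $\omega\eta_k\in[a,2]$, so $\langle\omega\eta_k\rangle\ge a$. Thus $\operatorname{dist}(\omega\eta,\pi\mathbb Z^K)\ge a\sqrt n=r$.

**High frequencies.** Let $G=\{1/a+i:i=0,1,\dots\}\cap[1,\Omega]$. If the distance is less than $r$ somewhere in $[1/a,\Omega]$, then it is less than $4r$ at a point of $G$. Call such a point *bad*.

For $\omega\in G$, let $j=j(\omega)\ge n$ be the number of indices $k\le K$ with $\omega a_k\ge1$. For these indices, the residues of $\omega\eta_k$ modulo $\pi$ are independent and have densities at most $2$. The unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$. Hence
$$\Pr(\omega\text{ is bad})\le\big(8r\sqrt{2\pi e/j}\big)^j\le(34r/\sqrt j)^j\le(34a)^j .$$

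If $j(\omega)=j<K$, then $\omega<1/a_{j+1}\le j^2/a$. So at most $j^2/a$ points of $G$ have this value of $j$. At most $\Omega$ points have $j(\omega)=K$. The probability that some point is bad is therefore at most
$$\sum_{j\ge2}j^2\,34^ja^{j-1}+\Omega\big(34r/\sqrt K\big)^K\le0.47+(0.0034)^K<\tfrac12 .$$
Any outcome with no bad point proves the lemma. ∎

## C Proof of Lemma 5

In this appendix, constants may depend on $\delta$.

**Step 1: smoothing $g$.** Let $b=\lceil2/\delta\rceil$, and let $\zeta$ have density proportional to $\big(\sin(\frac{x}{2b})/x\big)^{2b}$. This density is at most $C\min\{1,|x|^{-2b}\}$.

The characteristic function $\varphi$ of $\zeta$ is a multiple of the $2b$-fold convolution of the indicator of $[-\frac1{2b},\frac1{2b}]$. So $\varphi$ is continuous, nonincreasing on $[0,\infty)$, positive on $[0,1)$, and zero on $[1,\infty)$.

Define $H(x,u)=\mathbb E\,g(x+u\zeta/2)$. For $u>0$, (3) gives the finite sum
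$$H(x,u)=\sum_{j\ge1}\frac{(-1)^{j-1}}j\varphi(ju)\cos(2jx).$$
We need three properties.

(i) *For all $u\ge0$, $H(0,u)\ge\varphi(u)/2\ge0$.* For $u>0$ the sum alternates with nonincreasing terms, so it is at least $\varphi(u)-\varphi(2u)/2$. For $u=0$ we have $H(0,0)=\log2$.

(ii) *For $u\ge\frac12$, $H(x,u)=\varphi(u)\cos2x$.* All other terms of the sum vanish.

(iii) *There are $\theta\in(0,1)$ and $c_0>0$ such that $H(x,u)\ge c_0$ whenever $\langle x\rangle\le\theta$ and $0\le u\le\frac12$.* By (i), periodicity and compactness, it suffices to show that $H$ is continuous on $[-1,1]\times[0,\frac12]$. For $u>0$ this follows from the finite sum. As $u\to0$, note that the density of $u\zeta/2$ at $y$ is at most $Cu/y^2$. Since $g$ is periodic and locally integrable, the region $|y|>\frac12$ has probability $O(u)$ and contributes $O(u)$ to $H$, uniformly in $x$. The remaining contribution tends to $g(x)$ uniformly, because $g$ is uniformly continuous on $[-\frac32,\frac32]$.

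**Step 2: the random frequency.** Order the times so that $\eta_1\le\dots\le\eta_K$. Put
$$n=\min\Big\{K,\Big\lfloor\frac{\delta\log\Omega}{2\log(\pi/\theta)}\Big\rfloor\Big\},\qquad\tau=\max\{\eta_n,\Omega^{\delta/2-1}\},\qquad u_k=\frac{\eta_k}{2\tau}.$$
For large $\Omega$ we have $n\ge1$. Note that $u_k\le\frac12$ for $k\le n$.

We take $\xi=X+\zeta/(4\tau)$, where $X$ is independent of $\zeta$ and $|X|\le\Omega/2$. Then $\mathbb E\,g(\xi\eta_k)=\mathbb E\,H(X\eta_k,u_k)$. We will choose $X$ so that
$$\sum_k\mathbb E\,g(\xi\eta_k)\ge c_0n,\quad\text{and }\xi\text{ has density at most }C\Omega^{\delta/2-1}. \tag{7}$$

*Case 1: $\tau=\Omega^{\delta/2-1}$.* Take $X=0$. By (iii), each of the first $n$ terms is at least $c_0$. By (i), the other terms are nonnegative. The density of $\xi$ is at most $C\tau$. So (7) holds.

*Case 2: $\tau=\eta_n$.* Define
$$w(x)=\frac2\Omega\Big(1-\frac{2|x|}\Omega\Big)_+,\qquad Q(y)=\frac\pi\theta\Big(1-\frac{\langle y\rangle}\theta\Big)_+=\sum_{j\in\mathbb Z}\Big(\frac{\sin j\theta}{j\theta}\Big)^2e^{2ijy}.$$
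Let $X$ have density proportional to
$$W(x)=w(x)\prod_{k\le n}Q(x\eta_k).$$
The Fourier transform of $w$ is nonnegative and equals $1$ at the origin. The Fourier coefficients of $Q$ are nonnegative and summable, with constant term $1$. Expanding the product therefore gives
$$\int W\ge1,\qquad\mathbb E\cos(sX)\ge0\ \text{ for every real }s.$$

For $k\le n$, we have $\langle X\eta_k\rangle\le\theta$ almost surely. So the $k$-th term in (7) is at least $c_0$, by (iii).

For $k>n$, we have $u_k\ge\frac12$. By (ii), the $k$-th term equals $\varphi(u_k)\,\mathbb E\cos(2\eta_kX)$, which is nonnegative.

Finally, the density of $X$ is at most $\frac2\Omega(\pi/\theta)^n\le2\Omega^{\delta/2-1}$, and the same bound holds for $\xi$. So (7) holds in this case too.

**Step 3: conclusion.** By (7), $\Pr(|\xi|<1)\le C\Omega^{\delta/2-1}$. Moreover,
$$\Pr(|\xi|>\Omega)\le\Pr(|\zeta|>2\tau\Omega)\le C\Omega^{-(2b-1)\delta/2}\le C/\Omega .$$
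Lemma 2 thus applies with $\beta=C\Omega^{\delta/2-1}$, which is at most $\frac12$ for large $\Omega$. It gives
$$\log\mathcal E(\eta)\ge c_0n-(1+2\beta)K\log2 .$$
Since $\beta K\le C\Omega^{-\delta/2}\to0$, the right side is at least $\frac12c_0n-K\log2$ for large $\Omega$. As $n\ge c\min\{K,\log\Omega\}$, the lemma follows. ∎

## D Proof of Theorem 3

**Lower bound.** Let $B$ be the fourfold convolution of the indicator of $[-\frac14,\frac14]$. It is even, $C^2$, supported on $[-1,1]$, and nonincreasing on $[0,1]$. Its Fourier transform $\hat B$ is nonnegative.

For a suitable $c>0$, the function $p(x)=-cB'(x)/x$ is therefore a bounded, even probability density on $[-1,1]$. Integration by parts gives, for $u\ge0$,
$$\hat p\,'(u)=c\int B'(x)\sin(ux)\,dx=-cu\hat B(u)\le0 .$$
So $\hat p$ decreases to $0$ on $[0,\infty)$.

Let $\xi/\Omega$ have density $p$. For $t>0$, (3) and Parseval's identity give
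$$\mathbb E\,g(\xi t)=\sum_{j\ge1}\frac{(-1)^{j-1}}j\,\hat p(2j\Omega t)\ge0 ,$$
because the series alternates with nonincreasing terms. The inequality also holds for $t=0$. Lemma 2 with $\beta=C/\Omega$ now yields, for every $K$ and all large $\Omega$,
$$E_K^{1/K}\ge2^{-1/(1-C/\Omega)}\ge\tfrac12-C'/\Omega .$$

**Upper bound.** Let $\zeta$ have density proportional to $(\sin(x/4)/x)^4$. Then $\mathbb E|\zeta|<\infty$, and the characteristic function of $\zeta$ vanishes outside $(-1,1)$. By (3), $\mathbb E\,g(\omega\zeta)=0$ for every $\omega\ge1$.

The event $|\zeta|\le1/\Omega$ has probability at least $c/\Omega$. On this event, $g(\omega\zeta)\ge\log(2\cos1)>0$ for all $\omega\in[1,\Omega]$. Let $t$ have the law of $|\zeta|$ conditioned on the complementary event. Then $\mathbb Et\le C$, and $\mathbb E\,g(\omega t)<-c'/\Omega$ throughout $[1,\Omega]$. Lemma 3 gives the rate, and the law of large numbers bounds the average integration time. ∎

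## E Proof of Theorem 4

By (6), $r(\eta)\to0$ uniformly in $\eta$ as $\Omega\to\infty$. Combining (2) with $-\log\cos x=\frac12x^2+O(x^4)$ gives, again uniformly,
$$\log\frac1{\mathcal E(\eta)}=(1+o(1))\frac{r(\eta)^2}2 .$$
Write $v=\eta/\pi$ and $q=r(\eta)/\pi$. It suffices to prove that $\sup_\eta\Omega q^K\to1/\Delta_K$.

This is a question about the longest free path among small balls centered at lattice points. The link between free paths and lattice-free cylinders is familiar from the periodic Lorentz gas (Marklof and Strömbergsson, 2011).

**Upper bound on $\Omega q^K$.** We may assume $0<q<\frac14$.

Suppose first that $\|v\|\ge\frac12$. For integers $0\le i\le(\Omega-1)/2$, consider the arcs $\{\omega v:2i\le\omega\le2i+1\}$ in $\mathbb R^K/\mathbb Z^K$. Parameters from different arcs differ by a number in $[1,\Omega]$. So the open $q/2$-neighborhoods of the arcs are disjoint. Each contains an embedded cylinder of length $\frac12$ and radius $q/2$. Comparing volumes gives $\Omega q^{K-1}\le C_K$, and hence $\Omega q^K=o(1)$.

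Suppose next that $\|v\|<\frac12$. Consider the open cylinder centered at $0$ with axis $v$, radius $q$ and half-length $\Omega\|v\|$. By the definition of $q$, an integer point in this cylinder must project to some $\omega v$ with $|\omega|<1$. Its norm is then less than $1$, so it is the origin.

The cylinder is the image of $\mathcal C_K$ under a linear map of determinant $\Omega\|v\|q^{K-1}$. Since $\|v\|\ge q$, this is at least $\Omega q^K$. The definition of $\Delta_K$ gives $\Omega q^K\le1/\Delta_K$.

**Lower bound.** For $K=1$, take $\eta_1=\pi/(1+\Omega)$.

For $K\ge2$ we use the following case of Theorem 1.2 of Eskin and McMullen (1993). Let $A_s=\operatorname{diag}(s^{1-K},s,\dots,s)$, and let $O$ be uniform in $SO(K)$. As $s\to\infty$, the law of $A_sO\mathbb Z^K$ converges weakly to the invariant probability measure on lattices of covolume one. That measure has full support.

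Fix $\lambda>0$ with $\lambda^K\Delta_K<1$. The lattices of covolume one with no nonzero point in the compact set $\lambda\overline{\mathcal C_K}$ form a nonempty open set. Put $s=(\Omega+1)^{1/K}$ and $q_0=\lambda/s$. For every large $\Omega$, some rotation $O$ places $A_sO\mathbb Z^K$ in this open set.

Equivalently, $\mathbb Z^K$ has no nonzero point in the closed cylinder with axis $e=O^{-1}e_1$, radius $q_0$ and half-length $(\Omega+1)q_0$. For $\omega\in[1,\Omega]$, the open ball of radius $q_0$ around $\omega q_0e$ lies in this cylinder and misses the origin. So this ball contains no integer point.

Changing signs of coordinates preserves $\mathbb Z^K$. Hence the schedule $\eta_k=\pi q_0|e[k]|$ has $q\ge q_0$. Since $\Omega q_0^K\to\lambda^K$, letting $\lambda^K\uparrow1/\Delta_K$ finishes the proof. ∎

## F Proof of Theorem 5

**Lower bound.** Suppose the claim fails. Then there are condition numbers $\kappa_n\to\infty$ and schedules $\eta^{(n)}$ with total times $T_n\to\infty$ such that $\mathcal E(\eta^{(n)})\le e^{-(1-1/n)T_n}$. The functions
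$$u_n(z)=\frac1{T_n}\sum_k\log\big|\cos(z\eta^{(n)}_k)\big|$$
are subharmonic on $\mathbb C$. They satisfy $u_n(0)=0$ and $u_n(z)\le|\operatorname{Im}z|$.

A sequence of subharmonic functions that is locally bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$. Along such a subsequence, the subharmonic limit $u$ satisfies $u\ge\limsup u_n$ (Hörmander, 1983, Theorem 4.1.9). Here the second alternative holds, and we obtain a limit with $u(0)\ge0$ and $u(z)\le|\operatorname{Im}z|$.

We claim that $u(x)\le-1$ for real $x$ with $|x|>1$. Take a small disc centered at $x$. The maximum principle in its two halves gives $u_n\le-1+\frac1n+C_xh$ for large $n$, where $h$ is the harmonic measure of the semicircle in each half. The function $h$ is continuous in the disc and vanishes on its real diameter. Passing to the limit and using the sub-mean inequality proves the claim.

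On the connected domain $\mathcal D=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$, define
$$U(z)=\operatorname{Re}\sqrt{1-z^2}-1.$$
This function is harmonic, has boundary value $-1$, and satisfies $U(z)\ge|\operatorname{Im}z|-1$. So $u-U$ is subharmonic and bounded above. Its upper boundary limits are nonpositive, except possibly at $\pm1$ and $\infty$.

The maximum principle allows finitely many exceptional points for functions bounded above, so $u\le U$. Since $u(0)\ge0=U(0)$, it follows that $u=U$ on $\mathcal D$.

Now take Laplacians. The zero-counting measures of the cosine products, divided by $T_n$, converge vaguely to $\frac1{2\pi}\Delta U$. This measure has no atoms, and it gives $[1,x]$ the mass $\sqrt{x^2-1}/\pi$.

Whenever $\cos(yt)=0$, we also have $\cos(3yt)=0$. Each product therefore has at least as many zeros in $[3,3x]$ as in $[1,x]$. In the limit,
$$\sqrt{9x^2-1}-\sqrt8\ge\sqrt{x^2-1}\qquad\text{for all }x>1 .$$
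This is false for $x$ close to $1$, which is the desired contradiction.

**Upper bound.** Let $t$ be uniform on $[0,\pi/2]$, and put $I(x)=\int_0^xg$. For $\omega\ge1$ we have $\mathbb E\,g(\omega t)=I(x)/x$, where $x=\pi\omega/2\ge\pi/2$.

The function $I$ is $\pi$-periodic, is nonpositive on $[\pi/2,\pi]$, and attains its maximum at $\pi/3$. By (1),
$$I(\pi/3)\le\int_0^{\pi/3}\big(\log2-\tfrac12s^2\big)\,ds<0.535 .$$
We also have $I(\pi+y)\le y\log2$ for $y\ge0$. Use this bound for $y\le\frac34$ and the previous one for $y>\frac34$. In both cases $I(x)/x<0.14$.

Apply Lemma 3 with $\alpha=0.14$. The resulting schedules have $T(\eta)/K\to\pi/4$. Since $(\log2-0.14)\cdot4/\pi>0.7$, the claim follows. ∎
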